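# Exact Recovery by Outlier-Robust Tensor Low-Rank Representation: Linear Rank and a Sharp Outlier Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier-robust tensor low-rank representation (OR-TLRR) is a convex program for clustering tensor data that contain outliers. Its known recovery guarantee places assumptions on the unknown solution, and its conclusion is impossible once generic outliers outnumber the codimension of the inliers. We prove a deterministic guarantee that involves only the data and has no such barrier. For $n$ well-conditioned inliers of size $n_1\times n_3$ and isotropic outliers, it allows tubal rank $r$ up to $(1-\varepsilon)n_1$ and order $n\,n_1/r$ outliers. For Gaussian outliers we then locate the phase transition, with a converse that covers every regularization parameter. For many isotropic inliers of rank $r=o(n_1)$, the critical number of outliers is $\big(\frac{5+\sqrt{73}}{6}+o(1)\big)\,n\,n_1/r$. We also show that recovery is not monotone in the number of outliers.

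## 1 INTRODUCTION

Consider $n_2$ samples, stored as the lateral slices of
$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3}.$$
The tensor $\mathcal E_0$ holds $m\ge1$ outliers, indexed by an unknown set $\Theta_0$. The tensor $\mathcal L_0$ holds the other $n=n_2-m$ samples. These inliers lie in a union of tensor subspaces, and $\mathcal L_0$ has tubal rank $r\ge1$. The task is to find $\Theta_0$ and the row space of $\mathcal L_0$, from which the inliers are clustered.

Wu (2024) introduced the OR-TLRR program
$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_{2,1}\quad\text{s.t.}\quad\mathcal X=\mathcal X*\mathcal Z+\mathcal E.\tag{1}$$
Theorem 2 of that paper asserts exact recovery with high probability when $\Theta_0$ is uniformly random and
$$r\le\frac{\rho_r n_2}{\mu n_1n_3\|\mathcal X\|^2},\qquad m\le\rho_sn_2.\tag{2}$$
Here $\mu$ measures incoherence and $\rho_r,\rho_s$ are constants.

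That theorem has three limitations. Its incoherence and unambiguity conditions concern tensors built from the solution of (1). For unit-norm samples, (2) holds only in bounded dimension (Section 4.2). Finally, its conclusion requires the inliers and outliers to span independent subspaces, as in the matrix case (Liu et al., 2012). For generic outliers this means $m+r\le n_1$, whereas the synthetic experiments of Wu (2024) have $r=n_1/2$ and $m\approx n_1$ or $2n_1$.

We keep the program (1) unchanged and make the following contributions.

- We give a deterministic guarantee for any $\Theta_0$. Its assumptions concern only the data, and independence is not among them (Theorem 1).
- For isotropic outliers and inliers with condition number $\kappa$, we replace (2) by $\kappa^2r(n_1+m)\lesssim n\,n_1$, provided $m+r$ is not close to $n_1$ (Theorem 2). The rank may be proportional to $n_1$, or the outlier fraction may tend to one.
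- For Gaussian outliers with $m\gg n_1$, we determine asymptotically the exact set of successful $\lambda$, for arbitrary inliers of comparable norms and bounded condition number (Theorem 3). This shows that Theorem 2 has the optimal order. The theorem also treats $m\asymp n_1$ and shows that recovery can fail near $m=n_1$.

## 2 RELATED WORK

For $n_3=1$, (1) is the low-rank representation (LRR) of Liu et al. (2013). Liu et al. (2012, 2016) proved that LRR recovers the row space and the outliers. The 2012 bound allows order $\beta^2n/(\mu r)$ outliers, where $\beta$ is a conditioning parameter of the dictionary. The proof uses an oracle problem and a dual certificate, following Xu et al. (2012), and we adopt this scheme. Zhang et al. (2015) introduced the solution-dependent unambiguity condition for Outlier Pursuit. Zhou and Feng (2017) carried it to tensors, and Wu (2024) to (1). Zhou et al. (2021) treated entrywise corruption. We know of no earlier guarantee for (1) without independence, and no earlier phase transition for random outliers, even when $n_3=1$.

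Gaussian outliers form the haystack model of robust subspace recovery; see Lerman and Maunu (2018). For matrices, the order $m\lesssim n\,n_1/r$ is known for other convex programs (Zhang and Lerman, 2014; Lerman et al., 2015). Hardt and Moitra (2013) identified $m=n(n_1-r)/r$ as the worst-case computational threshold, and Tyler's estimator attains it (Lerman and Zhang, 2026). Some nonconvex methods tolerate more Gaussian outliers (Maunu et al., 2019). Our optimality statements concern (1), not all estimators.

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

The t-product $*$ (Kernfeld et al., 2015) is defined by a matrix $\boldsymbol L$ with $\boldsymbol L\boldsymbol L^H=\tau I$, which we take to be real or the discrete Fourier transform. We normalize $\tau=n_3$. For another $\tau$, multiply every $\lambda$ below by $n_3/\tau$.

We write $A_k$ for the $k$-th frontal slice of $\mathcal A\times_3\boldsymbol L$. Products, pseudo-inverses, ranges and row spaces are taken slice by slice. A tensor column $y$ with transformed slices $y_k$ has Frobenius norm $|y|=(n_3^{-1}\sum_k\|y_k\|^2)^{1/2}$. If $\mathcal A$ has columns $a_j$, then
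$$\|\mathcal A\|=\max_k\|A_k\|,\qquad\|\mathcal A\|_*=\frac1{n_3}\sum_k\|A_k\|_*,\qquad\|\mathcal A\|_{2,1}=\sum_j|a_j|.$$

Inliers are denoted $x_i$ and outliers $x_j$, with transformed slices $x_{ik}$ and $x_{jk}$. The inlier block $L_k$ of $X_k$ has rank $r_k$ and skinny SVD $U_k\Sigma_kV_k^H$, so $r=\max_kr_k$. The distance from $x_j$ to $\operatorname{Range}(\mathcal L_0)$ is $\delta_j$, which is assumed positive. A scalar added to a matrix stands for a multiple of the identity.

### 3.2 Preliminaries

**Definition 1 (Exact recovery).** A feasible pair $(\mathcal Z,\mathcal E)$ is *exact* if $\mathcal E$ has column support $\Theta_0$ and $\operatorname{Range}(\mathcal Z)=\operatorname{Range}(\mathcal X^\dagger*\mathcal L_0)$.

This agrees with the notion of Wu (2024) whenever the latter is attainable, and it always yields the row space.

**Lemma 1.**
(i) If $\operatorname{Range}(\mathcal L_0)\cap\operatorname{Range}(\mathcal E_0)=\{0\}$, then $\operatorname{Range}(\mathcal X^\dagger*\mathcal L_0)$ is the row space of $\mathcal L_0$. Otherwise, no solution of (1) has $\operatorname{Range}(\mathcal Z)$ equal to that row space.

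(ii) For an exact pair, $\operatorname{Range}(\mathcal X*\mathcal Z)=\operatorname{Range}(\mathcal L_0)$. After the rows and columns of $\mathcal Z$ indexed by $\Theta_0$ are set to zero, its range is the row space of $\mathcal L_0$.

## 4 EXACT RECOVERY PERFORMANCE GUARANTEE

All lemmas, theorems and corollaries are proved in the supplementary material.

### 4.1 Conditions on the Data

**Incoherence of the Inliers:** Put
$$\nu^2=\max_i\frac1{n_3}\sum_k\|V_k^He_i\|^2=\frac{\mu r}{n_2n_3},$$
where $e_i$ is a standard basis vector. This $\mu$ is the column-incoherence parameter of Wu (2024), evaluated on $\mathcal L_0$.

**Conditioning of the Dictionary:** Put $\omega=\|\mathcal P*\mathcal X^\dagger\|$, where $\mathcal P$ is the orthogonal projector onto $\operatorname{Range}(\mathcal X^\dagger*\mathcal L_0)$. Under independence, $1/(\omega\|\mathcal X\|)$ is the parameter $\beta$ of Liu et al. (2012).

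**Scatter of the Outliers:** Let $\widetilde{\mathcal E}_0$ have columns $x_j/\delta_j$, and put
$$\eta=\min\Big\{\sqrt{mn_3},\ \|\widetilde{\mathcal E}_0\|\Big(1+\log\frac{\delta_{\max}}{\delta_{\min}}\Big)\Big\}.$$

### 4.2 Deterministic Outliers

**Theorem 1.** Problem (1) has a unique solution, and this solution is exact, whenever
$$\frac3{\sqrt2}\,\nu\omega<\lambda\le\max\Big\{\frac{\delta_{\min}}{2\|\mathcal E_0\|^2},\ \frac1{\sqrt2\,\eta\|\mathcal X\|}\Big\}.\tag{3}$$
In particular, such a $\lambda$ exists if
$$r<\frac{n_2n_3}{9\mu\eta^2\omega^2\|\mathcal X\|^2}.\tag{4}$$

For $n_3=1$, (4) holds when $m\nu^2<\beta^2/9$. This contains the condition $m\nu^2\le324\beta^2/(49(11+4\beta)^2)$ of Liu et al. (2012).

Unlike (2), condition (4) is invariant under scaling of $\mathcal X$. Some such correction is needed. Take $n_3=1$, no outliers and $\mathcal X=\epsilon I$. Then (2) holds for small $\epsilon$, but the choice $\lambda=1/(\epsilon\sqrt{\log n_1})$ permitted by Wu (2024) makes $\mathcal Z=0$ optimal for $n_1\ge3$. For unit-norm samples, on the other hand, $\mu r\ge\sum_kr_k$ and $\|\mathcal X\|^2\ge nn_3/\sum_kr_k$. Then (2) forces $n_1n_3^2\le\rho_r/(1-\rho_s)$.

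### 4.3 Isotropic Outliers

Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value among all the $L_k$.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there are $c_1,c_2>0$ with the following property. Let all samples have norms in $[1/2,2]$. Let $\mathcal L_0$ be fixed, and let the directions $x_j/|x_j|$ of the outliers be independent and uniform on the sphere. Suppose that
$$r\le(1-\varepsilon)n_1,\qquad|m+r_k-n_1|\ge\varepsilon n_1\quad\text{for all }k.\tag{5}$$
Then, with probability at least $1-c_1n_2n_3e^{-c_2n_1}$, problem (1) has a unique solution, which is exact, for every $\lambda$ with
$$c_1\frac{\kappa^2r}{n}\le\lambda\le c_2\frac{n_1}{n_1+m}.$$

Normalizing the samples changes neither $\Theta_0$ nor the subspaces. After this step, Theorem 2 applies to outliers of arbitrary magnitudes.

## 5 PHASE TRANSITION OF OR-TLRR

### 5.1 Formulation

Let $n_1\to\infty$, with $n_2$ and $n_3$ bounded by a power of $n_1$. The inliers are deterministic. The outliers have independent $\mathcal N(0,1/(n_1n_3))$ entries. Put $b=m/n_1$ and $S_k=L_kL_k^H/b$, and assume:

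- **(A1)** $r/m\to0$, $\limsup r/n_1<1$, and $n_1/m\to\gamma\in[0,\infty)\setminus\{1\}$.
- **(A2)** The inlier norms lie in $[1/2,2]$. The nonzero eigenvalues of all $S_k$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$.

Assumption (A2) places the problem at the critical scale suggested by Theorem 2. Define
$$h=\max\{1-\gamma,0\},\qquad\chi=\frac{1-h}{|1-\gamma|},\qquad w_+=(1+\sqrt\gamma)^2.$$
For $s,w>0$, let $t=t_w(s)$ be the positive root of
$$\frac s{t^2}+\frac1{(t+w)^2}=\frac1{s+h},\tag{6}$$
and put $t_w(0)=0$. Then $s\le t\le s+1$. As $w$ increases, $t$ decreases, and so $t+w$ increases by (6).

Each $\lambda>0$ therefore determines a unique $w>0$ through
$$(b\lambda)^2=\frac1{n_1n_3}\sum_k\operatorname{tr}\big(t_w(S_k)+w\big)^{-2},\tag{7}$$
whose right side lies between $(1-r/n_1)/w^2$ and $1/w^2$. The *score* of inlier $i$ is
$$\Phi_i=\frac1{(b\lambda)^2n_3}\sum_kx_{ik}^H\phi_w(S_k)x_{ik},$$
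where $\phi_w(0)=0$ and
$$\phi_w(s)=\frac1{t^2}+\frac{t^2}{s^2}\Big[\frac{\chi}{(s+h)^2}+\frac{2(1-h)}{(s+h)w(t+w)}+\frac{\gamma}{w^2(t+w)^2}\Big].$$

### 5.2 The Threshold

**Theorem 3.** Assume (A1) and (A2), and fix $\varepsilon>0$. Almost surely, for all large $n_1$ and simultaneously for all $\lambda>0$:

(a) If $w\ge w_++\varepsilon$ and $\max_i\Phi_i\le1-\varepsilon$, then (1) has a unique solution, and it is exact.

(b) If $w\le w_+-\varepsilon$ or $n^{-1}\sum_i\Phi_i\ge1+\varepsilon$, then no solution of (1) is exact.

(c) If $\gamma=0$ and $\max_i\Phi_i\ge1+\varepsilon$, then no solution of (1) is exact.

For $\gamma=0$, the conditions match for every arrangement of inliers satisfying (A2). For $\gamma>0$, they match when the largest and the average score agree asymptotically.

**Corollary 1.** Suppose also that $\gamma=0$, $r_k=r$ and $r/n_1\to\rho$. Suppose that, uniformly, the inlier norms tend to $1$ and the nonzero eigenvalues of the $S_k$ tend to $\alpha$, so that $\alpha=\lim n\,n_1/(rm)$. Define $u,\alpha_\rho>0$ by
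$$\frac{\rho u^2}{(1+u)^2}+(1-\rho)u^2=1,\qquad(1+\alpha_\rho)\Big(\frac{\alpha_\rho}{u^2}+\frac1{(1+u)^2}\Big)=1.$$
Almost surely, for large $n_1$, some $\lambda$ gives exact recovery if $\alpha>\alpha_\rho$, and none does if $\alpha<\alpha_\rho$. In particular, $1/\alpha_0=(5+\sqrt{73})/6\approx2.257$.

The corollary covers isotropic Gaussian inliers from a tensor subspace of dimension $r\gg\log n_1$. Since $\alpha_\rho^2<u^2\le1/(1-\rho)$, the critical number of outliers exceeds the worst-case threshold $n(n_1-r)/r$ for every $\rho$.

**Corollary 2.** Assume (A1) and (A2), with $\gamma$ so close to $1$ that $\chi>4(1+s_+)^2$. Almost surely, for large $n_1$, no $\lambda$ gives an exact solution.

For example, take unit-norm inliers with $\kappa=1$, $r_k=r=o(n_1)$, and $n/r$ a large constant. Theorem 2 gives recovery with $n_1/2$ outliers and with $2n_1$ outliers. Corollary 2 rules it out for some numbers in between. Thus the second condition in (5) cannot be dropped.

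## 6 CONCLUSION

We have given a guarantee for OR-TLRR that depends only on the data, reaches rank proportional to $n_1$, and allows far more outliers than inliers. For Gaussian outliers we have found the threshold of the program. The exact threshold when $r$, $m$ and $n_1$ are all proportional remains open. Our converses concern Definition 1: they do not exclude a solution of larger rank whose error term has the correct support.

## References

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 26.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.*, 43.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

Kernfeld, E., Kilmer, M., and Aeron, S. (2015). Tensor-tensor products with invertible linear transforms. *Linear Algebra Appl.*, 485.

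Lerman, G. and Maunu, T. (2018). An overview of robust subspace recovery. *Proc. IEEE*, 106.

Lerman, G., McCoy, M., Tropp, J., and Zhang, T. (2015). Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15.

Lerman, G. and Zhang, T. (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., and Ma, Y. (2013). Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 35.

Liu, G., Xu, H., Tang, J., Liu, Q., and Yan, S. (2016). A deterministic analysis for LRR. *IEEE TPAMI*, 38.

Liu, G., Xu, H., and Yan, S. (2012). Exact subspace segmentation and outlier detection by low-rank representation. *AISTATS*.

Maunu, T., Zhang, T., and Lerman, G. (2019). A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20.

Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30.

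Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18.

Silverstein, J. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 13.

Wu, T. (2024). Robust data clustering with outliers via transformed tensor low-rank representation. *AISTATS*. arXiv:2307.09055.

Xu, H., Caramanis, C., and Sanghavi, S. (2012). Robust PCA via outlier pursuit. *IEEE Trans. Inf. Theory*, 58.

Zhang, H., Lin, Z., Zhang, C., and Chang, E. (2015). Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds. *AAAI*.

Zhang, T. and Lerman, G. (2014). A novel M-estimator for robust PCA. *JMLR*, 15.

Zhou, P. and Feng, J. (2017). Outlier-robust tensor PCA. *CVPR*.

Zhou, P., Lu, C., Feng, J., Lin, Z., and Yan, S. (2021). Tensor low-rank representation for data recovery and clustering. *IEEE TPAMI*, 43.

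---

# Supplementary Material

## A EXTENSION OF PRELIMINARIES

### A.1 Notations

Complex conjugation preserves feasibility and cost in (1). By convexity, a real solution is optimal among complex pairs, and a unique complex solution is real. We therefore optimize over complex slices, with inner product $n_3^{-1}\sum_k\operatorname{Re}\operatorname{tr}(A_k^HB_k)$.

We usually omit the slice index $k$. If $r_k=0$, the matrices with a dimension $r_k$ are empty. List the inliers first, so that $X=[L,C]$ with $L=U\Sigma V^H$. Put
$$F=U^HC,\qquad N=C-UF,\qquad\Pi=I-N^\dagger N,\qquad J=(FN^\dagger)^H,$$
$$H=\Sigma^2+F\Pi F^H,\qquad\widetilde V=[\Sigma V^H,F\Pi]^HH^{-1/2},\qquad\Omega=(U-J)H^{-1/2}.$$
Using $N\Pi=0$ and $U^HN=0$, we obtain
$$\widetilde V^H\widetilde V=I,\qquad X\widetilde V=UH^{1/2},\qquad X^H\Omega=\widetilde V.\tag{8}$$
The columns of $\Omega$ lie in $\operatorname{Range}(X)=\operatorname{Range}(U)\oplus\operatorname{Range}(N)$. Hence $X^\dagger U=\widetilde VH^{-1/2}$ and $\Omega=(X^\dagger)^H\widetilde V$. So $\widetilde V$ is an orthonormal basis of $\operatorname{Range}(X^\dagger L)$, and
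$$\omega=\max_k\|\Omega_k\|\ge\frac1{\|\mathcal X\|},\qquad\|H^{-1/2}\|\le\|\Omega\|\le(1+\|J\|)\|\Sigma^{-1}\|.\tag{9}$$

### A.2 Preliminaries

If $P\succeq0$ and $W\succ0$, the equation $PY+YW=C$ has the unique solution $Y=\int_0^\infty e^{-sP}Ce^{-sW}ds$ (Bhatia, 1997, Section VII.2).

**Lemma 2.** If in addition $W\succeq w_0>0$, then
$$\|(P+w_0)^{1/2}Y\|\le\|(P+w_0)^{-1/2}\|\,\|C\|.$$
In particular, $\|Y\|\le\|C\|/w_0$.

*Proof.* Let $a$ be the least eigenvalue of $P+w_0$. Put $P'=P+w_0-a/2$ and $W'=W-w_0+a/2$. Then $P'Y+YW'=C$, $2P'\succeq P+w_0$ and $2W'\succeq a$. For unit vectors $x,z$, the integral formula and the Cauchy–Schwarz inequality give
$$|x^H(P+w_0)^{1/2}Yz|^2\le\|C\|^2\cdot x^H(P+w_0)(2P')^{-1}x\cdot z^H(2W')^{-1}z\le\|C\|^2/a.\qquad\square$$

We use two standard facts about a $p\times q$ matrix $G$ with independent standard real or complex Gaussian entries. Fix $\theta\in(0,1)$.

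**(G1)** With probability at least $1-c_\theta e^{-c'_\theta(p+q)}$,
$$\big|\|G\|-\sqrt p-\sqrt q\big|\le\theta\sqrt{p+q},\qquad\sigma_{\min(p,q)}(G)\ge|\sqrt p-\sqrt q|-\theta\sqrt{p+q}.$$
This follows from chi-square concentration in the bidiagonal model (Silverstein, 1985; Dumitriu and Edelman, 2002).

**(G2)** If $A$ is Hermitian and independent of $G$, then
$$\|GAG^H-(\operatorname{tr}A)I\|\le\theta q\|A\|$$
with probability at least $1-2e^{cp-c'\theta^2q}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) combined with a $1/4$-net.

A tensor with independent $\mathcal N(0,1/(n_1n_3))$ entries has transformed slices distributed as $G/\sqrt{n_1}$. For a real slice we take $U$ real. In all cases $F$ and $N$ are then independent Gaussian matrices, where $N$ is read as an $(n_1-r_k)\times m$ matrix. We never use independence between slices.

## B PROOF OF LEMMA 1

A vector $Cz$ lies in $\operatorname{Range}(L)$ exactly when $Nz=0$, and then $Cz=UFz$. So the two ranges are independent if and only if $F\Pi=0$. In that case $\widetilde V$ spans the same space as $V_0=[V^H,0]^H$.

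Every solution has $\operatorname{Range}(Z)\subseteq\operatorname{Range}(X^H)$ (Wu, 2024, Lemma 1). If $\operatorname{Range}(Z)=\operatorname{Range}(V_0)$, it follows that $V_0=X^\dagger XV_0=\widetilde VH^{-1/2}\Sigma$. This forces $F\Pi=0$ and proves (i).

By (8), the feasible pairs with $\operatorname{Range}(Z)\subseteq\operatorname{Range}(\widetilde V)$ and no error on the inliers are precisely
$$Z=\widetilde VH^{-1/2}R,\qquad R=[\Sigma V^H,A],\qquad E=[0,\ U(F-A)+N],\tag{10}$$
with $A$ arbitrary. Here $R$ has full row rank, and the error on outlier $j$ has norm at least $\delta_j>0$. Hence (10) parametrizes the exact pairs. We have $XZ=UR$, and the inlier block of $Z$ is $V\Sigma H^{-1}\Sigma V^H$. This proves (ii). $\square$

## C PROOF OF THEOREM 1

Section C.1 describes the best exact pair. Section C.2 gives conditions for it to solve (1), and Section C.3 verifies them.

### C.1 The Oracle Problem

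Restrict (1) to the pairs (10). The cost is
$$\frac1{n_3}\sum_k\|H_k^{-1/2}R_k\|_*+\lambda\sum_j\big(|f_j-a_j|^2+\delta_j^2\big)^{1/2},$$
where $f_j,a_j$ are the tensor columns formed from the $F_k,A_k$. This function of $(A_k)_k$ is differentiable, strictly convex and coercive. We call its minimizer the *oracle pair*, and $A,R$ now refer to it.

Put $w_j=\lambda^{-1}(|f_j-a_j|^2+\delta_j^2)^{1/2}$ and $W=\operatorname{diag}(w_j)$. The matrix $W$ is common to all slices. Define
$$T=H^{1/2}\big(H^{-1/2}RR^HH^{-1/2}\big)^{1/2}H^{1/2},\qquad\widehat T=UTU^H,$$
$$Y_1=T^{-1}A,\qquad Y_{\rm out}=UY_1+NW^{-1}.$$
The gradient of $R\mapsto\|H^{-1/2}R\|_*$ is $T^{-1}R$. Stationarity therefore reads $Y_1=(F-A)W^{-1}$. So the outlier block of $E$ is $Y_{\rm out}W$, each tensor column $y_j$ of $Y_{\rm out}$ has $|y_j|=\lambda$, and
$$TY_1+Y_1W=F,\qquad\widehat TY_{\rm out}+Y_{\rm out}W=C,\qquad\delta_j\le\lambda w_j\le|x_j|.\tag{11}$$
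The last inequality holds because $y_{jk}=(\widehat T_k+w_j)^{-1}x_{jk}$.

The polar factor of $H^{-1/2}R$ is
$$K=H^{1/2}T^{-1}R=[K_1V^H,K_2],\qquad K_1=H^{1/2}T^{-1}\Sigma,\qquad K_2=H^{1/2}Y_1.$$
The matrix $K_1$ is invertible, and $K_1K_1^H+K_2K_2^H=I$. Equivalently,
$$T^{-1}\Sigma^2T^{-1}+Y_1Y_1^H=H^{-1}.\tag{12}$$

We also have
$$\Sigma^2\preceq T\preceq\|X\|^2.\tag{13}$$
For the lower bound, $T$ is the geometric mean of $H\succeq\Sigma^2$ and $RR^H\succeq\Sigma^2$, and this mean is monotone in both arguments (Ando, 1979). For the upper bound, let $Tz=tz$ with $\|z\|=1$. By (11), $z^HA=z^HF\,t(t+W)^{-1}$. Hence
$$t^2\|X\|^{-2}\le z^HTH^{-1}Tz=z^HRR^Hz\le z^H(\Sigma^2+FF^H)z\le\|X\|^2.$$

### C.2 Dual Conditions

Define
$$Y_{\rm in}=(\Omega-Y_{\rm out}K_2^H)K_1^{-H}V^H,\tag{14}$$
with tensor columns $y_i$. The norm bound in the next proof is an instance of the completion principle of Parrott (1978), which we verify directly.

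**Lemma 3.**
(i) Suppose $\|X^HY_{\rm out}\|<1$ in every slice and $|y_i|<\lambda$ for every inlier. Then the oracle pair is the unique solution of (1).

(ii) Suppose (1) has an exact solution. Then $\|X^HY_{\rm out}\|\le1$ in every slice, $\sum_i|y_i|^2\le n\lambda^2$, and $|T^{-1}U^Hx_i|\le\lambda$ for every inlier.

*Proof.* The subdifferential of the nuclear norm at the oracle's $Z$ is
$$\{\widetilde VK+Q':\ \widetilde V^HQ'=0,\ Q'K^H=0,\ \|Q'\|\le1\}.\tag{15}$$

(i) By (8), $X^HY_{\rm out}=\widetilde VK_2+Q_2$ with $\widetilde V^HQ_2=0$. The hypothesis gives $Q_2^HQ_2\prec I-K_2^HK_2$. Put $Y=[Y_{\rm in},Y_{\rm out}]$ and $B=K_1^{-1}K_2$. From (8), (14) and $I-K_2K_2^H=K_1K_1^H$,
$$X^HY=\widetilde VK+Q',\qquad Q'=Q_2[-B^HV^H,\ I].$$
Here $\widetilde V^HQ'=0$ and $Q'K^H=0$. Since $I+B^HB=(I-K_2^HK_2)^{-1}$,
$$\|Q'\|^2=\|Q_2(I-K_2^HK_2)^{-1}Q_2^H\|<1.$$

Every feasible pair thus satisfies
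$$\|\mathcal Z\|_*+\lambda\|\mathcal E\|_{2,1}\ge\langle\mathcal X^H*\mathcal Y,\mathcal Z\rangle+\langle\mathcal Y,\mathcal E\rangle=\langle\mathcal Y,\mathcal X\rangle,$$
with equality at the oracle pair. Consider any pair attaining equality. It has no error on the inliers, because $|y_i|<\lambda$. Each left singular vector $z$ in the skinny SVD of $Z$ satisfies $\|Y^HXz\|=1$, so it lies in $\operatorname{Range}(\widetilde V)$ because $\|Q'\|<1$. The pair therefore has the form (10), and it is the oracle pair.

(ii) An exact solution must be the oracle pair. By optimality there is $Y'=[Y'_{\rm in},Y_{\rm out}]$ with $|y'_i|\le\lambda$ and with $X^HY'$ in (15). This gives the first claim.

Let $P_X$ project onto $\operatorname{Range}(X)$. From $X^HY'K^H=\widetilde V=X^H\Omega$ we get $P_XY'K^H=\Omega$, and so $P_XY'_{\rm in}VV^H=Y_{\rm in}$. Thus $\|Y_{\rm in}\|_F\le\|Y'_{\rm in}\|_F$, which gives the second claim.

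Finally, $\widetilde V^HX^HY'=K$ means $U^HY'=T^{-1}R$. This gives the third. $\square$

### C.3 Dual Certification

Put $\psi=\|K_2\|$, and note that $\psi\le\|X^HY_{\rm out}\|$. We show that either upper bound in (3) implies
$$\|X^HY_{\rm out}\|\le1/\sqrt2,\qquad\psi\|Y_{\rm out}\|\le\omega/2.\tag{16}$$

Let $w_0=\min_jw_j$. If $w_0\ge\|C\|^2$, then (13) gives $XX^H\preceq\widehat T+w_0$ and $H\preceq T+w_0$. Applying Lemma 2 to both equations in (11), we obtain
$$w_0\ge\|C\|^2\ \Longrightarrow\ \|X^HY_{\rm out}\|\le\frac{\|C\|}{\sqrt{w_0}}\ \text{ and }\ \psi\le\|H^{-1/2}\|\|F\|\le\omega\|C\|.\tag{17}$$

**The first bound.** If $\lambda\le\delta_{\min}/(2\|\mathcal E_0\|^2)$, then $w_0\ge2\|C\|^2$. Now (16) follows from (17) and $\|Y_{\rm out}\|\le\|C\|/w_0$.

**The second bound.** Let $\Delta=\operatorname{diag}(\delta_j)$. Since $w_j\ge\delta_j/\lambda$, the integral formula gives
$$\|Y_{\rm out}\|\le\int_0^\infty\|Ce^{-s\Delta/\lambda}\|\,ds\le\lambda\|C\Delta^{-1}\|\int_0^\infty\max_j\delta_je^{-s\delta_j}\,ds.$$
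Split the last integral at $1/\delta_{\max}$ and $1/\delta_{\min}$. The three pieces are at most $1-e^{-1}$, $e^{-1}\log(\delta_{\max}/\delta_{\min})$ and $e^{-1}$. Also $\|Y_{\rm out}\|_F\le\lambda\sqrt{mn_3}$. Hence $\|Y_{\rm out}\|\le\lambda\eta$. If $\lambda\le1/(\sqrt2\eta\|\mathcal X\|)$, then (16) follows from $\omega\ge1/\|\mathcal X\|$.

Since $\|K_1^{-1}\|=(1-\psi^2)^{-1/2}\le\sqrt2$, equations (14) and (16) give $|y_i|\le\frac3{\sqrt2}\nu\omega<\lambda$. Lemma 3(i) applies. Condition (4) is a restatement of $\frac3{\sqrt2}\nu\omega<1/(\sqrt2\eta\|\mathcal X\|)$. $\square$

## D PROOF OF THEOREM 2

Write $x_j=|x_j|\,g_j/|g_j|$, where the $g_j$ have independent $\mathcal N(0,1/(n_1n_3))$ entries. Let $G_k$ have columns $g_{jk}$, and put $p=n_1-r_k$.

Considering $m\le2n_1$ and $m>2n_1$ separately, (5) gives $|m-p|\ge\varepsilon(n_1+m)/3$. Hence $|\sqrt m-\sqrt p|\ge\varepsilon\sqrt{n_1+m}/5$. By chi-square concentration, (G1) and a union bound, the following hold for all $j,k$ with the stated probability:

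- $\|g_{jk}\|\in[1/2,2]$ and $\|(I-U_kU_k^H)g_{jk}\|\ge\sqrt\varepsilon/2$;
- $\|G_k\|\le2\sqrt{1+m/n_1}$;
- $(I-U_kU_k^H)G_k$ has rank $\min(p,m)$, with nonzero singular values at least $\frac\varepsilon{10}\sqrt{1+m/n_1}$.

On this event, $C_k$ is $G_k$ times a diagonal matrix with entries in $[1/4,4]$. Therefore
$$\delta_{\min}\ge\sqrt\varepsilon/8,\qquad\|\mathcal E_0\|^2\le64(1+m/n_1),\qquad\|J\|\le\|C\|\|N^\dagger\|\le320/\varepsilon.$$

Let $\sigma$ be the least nonzero singular value among the $L_k$. Then $\nu\le2/\sigma$, and $n/4\le\sum_i|x_i|^2\le r\kappa^2\sigma^2$. By (9),
$$\nu\omega\le8(1+320/\varepsilon)\,\kappa^2r/n.$$
Theorem 1, with the first upper bound in (3), completes the proof. $\square$

## E PROOFS OF THEOREM 3 AND ITS COROLLARIES

Put $\ell=b\lambda$. Divide $\mathcal X$ by $\sqrt b$ and multiply $\lambda$ by $\sqrt b$, which leaves the optimal $\mathcal Z$ unchanged. In these units $C$ has entries of variance $1/m$, $LL^H=S_k$ and $\lambda^2=\ell^2/b$. The scores become
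$$\Phi_i=\frac1{\lambda^2n_3}\sum_kx_{ik}^H\phi_w(S_k)x_{ik}.$$
For matrices, $o(1)$ refers to the spectral norm. All estimates are uniform in $i,j,k$.

### E.1 Two Lemmas

**Lemma 4.** Almost surely the following hold.

(a) $\|C\|^2\to w_+$, and some unit vector $z\in\ker F$ has $\|Nz\|^2\to w_+$.

(b) Up to $o(1)$, we have $FF^H=I$, $F\Pi F^H=hI$, $J^HJ=\chi I$ and $FN^HNF^H=\gamma I$.

(c) Every submatrix of $o(m)$ columns of $F$ has norm $o(1)$.

(d) $b\,x_{jk}^Hf(S_k)x_{jk}=n_1^{-1}\operatorname{tr}f(S_k)+o(1)$, uniformly over $f$ in any compact set of continuous functions on $\{0\}\cup[s_-,s_+]$.

*Proof.* At any fixed accuracy, each estimate below fails with probability exponentially small in $n_1$. A union bound over $j,k$ and the Borel–Cantelli lemma then apply. Put $p=n_1-r_k$, so that $p/m\to\gamma$.

For (a), apply (G1) to $C$ and to the restriction of $N$ to $\ker F$. Given $F$, this restriction is a $p\times(m-r_k)$ Gaussian matrix.

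For (b), condition on $N$ and apply (G2) to $I$, $\Pi$, $(N^HN)^\dagger$ and $N^HN$, using $r=o(m)$. These four matrices have bounded norm, by (G1) and $\gamma\ne1$. Their traces divided by $m$ tend to $1$, $h$, $\chi$ and $\gamma$. To see the third limit, write the trace as the sum of the inverse squared distances from each row of $N$ to the span of the others, using columns if $p>m$. There are $\min(p,m)$ terms. Each squared distance is a scaled chi-square variable with mean $(|m-p|+1)/m$, and it concentrates.

For (c), fix $\theta$ and apply (G2) to all coordinate projections of rank $\lfloor\theta'm\rfloor$. If $\theta'\le\theta$ is small enough, there are at most $e^{c'\theta^2m/2}$ of them. All the corresponding submatrices then have squared norm at most $2\theta$.

For (d), apply (G2) with one row to each $f$ in a countable dense set, and approximate. $\square$

**Lemma 5.** Let $S$ be Hermitian with spectrum in $[s_-,s_+]$, and let $w$ lie in a fixed compact subset of $(0,\infty)$. Put $T^\circ=t_w(S)$ and
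$$\Psi(T)=T^{-1}ST^{-1}+(T+w)^{-2}.$$
There are $c,\theta_0>0$, independent of the dimension, such that every $T\succ0$ with $\theta:=\|\Psi(T)-\Psi(T^\circ)\|\le\theta_0$ satisfies $\|T-T^\circ\|\le c\theta$.

*Proof.* The map $-\Psi$ is the gradient of the strictly convex function $\operatorname{tr}(ST^{-1})+\operatorname{tr}(T+w)^{-1}$. So $\Psi$ is injective on positive definite matrices.

In an eigenbasis of $S$, the derivative $D=D\Psi(T^\circ)$ multiplies the entry belonging to eigenvalues $(s,s')$ by $-q(s,s')$, where
$$q(s,s')=\frac{s/t+s'/t'}{tt'}+\frac{(t+w)^{-1}+(t'+w)^{-1}}{(t+w)(t'+w)},\qquad t=t_w(s),\quad t'=t_w(s').$$
The function $1/q$ is smooth on $(0,\infty)^2$. We use the usual Fourier bound for such multipliers. Extend $1/q$ from $[s_-,s_+]^2$ to a smooth periodic function $\sum_{a,a'}c_{aa'}e^{\mathrm i\xi(as+a's')}$, with $\sum|c_{aa'}|\le c_0$ uniformly in $w$. Then
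$$D^{-1}B=-\sum_{a,a'}c_{aa'}\,e^{\mathrm i\xi aS}Be^{\mathrm i\xi a'S},\qquad\text{so}\qquad\|D^{-1}B\|\le c_0\|B\|.$$

Since $T^\circ\succeq s_-$, the second derivative of $\Psi$ is bounded, independently of the dimension, on the ball of radius $s_-/2$ about $T^\circ$. For small $\theta$, the map
$$T'\mapsto T'-D^{-1}\big(\Psi(T')-\Psi(T)\big)$$
is therefore a $\frac12$-contraction of the Hermitian ball of radius $2c_0\theta$ about $T^\circ$ into itself. Its fixed point satisfies $\Psi(T')=\Psi(T)$, so it equals $T$. $\square$

### E.2 Proof of Theorem 3

Work on the event of Lemma 4. If the theorem failed, it would fail along a subsequence of $n_1$ with some choice of $\lambda$. After passing to a further subsequence, either $w\to\infty$, or $w\to0$, or $w$ stays in a compact subset of $(0,\infty)$. In all cases $\|T\|$ and $\|T^{-1}\|$ are bounded by (13), and $\ell\asymp1/w$ by (7).

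**The case $w\to\infty$.** Here $\Phi_i\ge1/(4(1+s_+)^2\ell^2)\to\infty$, so the hypothesis of (a) fails. Also $|T^{-1}U^Hx_i|/\lambda\to\infty$. By Lemma 3(ii), no solution is exact.

**The case $w\to0$.** Again the hypothesis of (a) fails. By (11) and Lemma 4(d), $\max_jw_j\le(1+o(1))/\ell\to0$. By (12), $\|Y_1\|$ is bounded. Hence
$$\|C^HY_{\rm out}\|\ge\|N^HNW^{-1}\|-\|F\|\|Y_1\|\to\infty,$$
and no solution is exact.

In the remaining case, Lemma 4(d) shows that $b\delta_j^2$ and $b|x_j|^2$ are bounded above and away from zero. By (11), so are all the $w_j$. We compare the oracle with
$$T^\circ=t_w(\Sigma^2),\qquad Y_1^\circ=(T^\circ+w)^{-1}F,\qquad y^\circ_{jk}=(t_w(S_k)+w)^{-1}x_{jk}.$$
By (7) and Lemma 4(d), $|y_j^\circ|^2=\lambda^2(1+o(1))$. By (6) and Lemma 4(b),
$$M^\circ:=(T^\circ)^{-1}\Sigma^2(T^\circ)^{-1}+Y_1^\circ Y_1^{\circ H}=(\Sigma^2+h)^{-1}+o(1)=H^{-1}+o(1).$$

**Step 1: most weights are close to $w$.** If $P,P'$ are Hermitian and $Py=P'y'$, expansion gives
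$$(y-y')^H(P+P')(y-y')=y'^H(P-P')y'-y^H(P-P')y.$$
Apply this to the columns of $T^{-1}\Sigma$ and $(T^\circ)^{-1}\Sigma$, with $P=T$ and $P'=T^\circ$. Apply it also to $y_{jk}$ and $y^\circ_{jk}$, with $P=\widehat T+w_j$ and $P'=t_w(S_k)+w$. Sum over the columns, average over $k$, and use (12):
$$w\sum_j|y_j-y_j^\circ|^2\le\frac1{n_3}\sum_k\operatorname{tr}\big[(T_k-T_k^\circ)(M_k^\circ-H_k^{-1})\big]+\sum_j(w_j-w)\big(|y_j^\circ|^2-\lambda^2\big).$$
The right side is $o(r)+o(m\lambda^2)=o(n_1)$.

The component of $y_j-y_j^\circ$ orthogonal to $\operatorname{Range}(\mathcal L_0)$ has norm $\delta_j|w_j^{-1}-w^{-1}|$, and $\delta_j^2\asymp n_1/m$. Hence $\sum_j(w_j-w)^2=o(m)$.

**Step 2: $T$ is close to $T^\circ$.** By Step 1, $w_j-w=o(1)$ outside a set of $o(m)$ indices. Lemma 4(b) and (c) then give $F(W-w)=o(1)$. By (11), the matrix $B=Y_1-(T+w)^{-1}F$ satisfies
$$TB+BW=(T+w)^{-1}F(w-W).$$
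Lemma 2 gives $B=o(1)$. Substituting into (12), with $S=\Sigma^2$ in Lemma 5,
$$\Psi(T)=(\Sigma^2+h)^{-1}+o(1)=\Psi(T^\circ)+o(1).$$
Therefore $T=T^\circ+o(1)$ and $Y_1=Y_1^\circ+o(1)$.

**Step 3: all weights are close to $w$.** Put
$$p_j(v)=\frac1{n_3}\sum_k\|(t_w(S_k)+v)^{-1}x_{jk}\|^2.$$
By Step 2, $p_j(w_j)=(1+o(1))|y_j|^2=(1+o(1))p_j(w)$. Moreover, $(\log p_j)'(v)\le-2/(s_++1+v)$. Hence $W=w+o(1)$.

**Step 4: the certificate.** Substitute $K_1^{-H}=H^{-1/2}T\Sigma^{-1}$ into (14) and use (12). This gives $Y_{\rm in}=\Gamma U^HL$, where
$$\Gamma=UT^{-1}-\big(JH^{-1}+NW^{-1}Y_1^H\big)T\Sigma^{-2}.$$
By Steps 2 and 3,
$$\Gamma=U(T^\circ)^{-1}-\big[J(\Sigma^2+h)^{-1}+w^{-1}NF^H(T^\circ+w)^{-1}\big]T^\circ\Sigma^{-2}+o(1).$$
We have $U^HJ=0$, $U^HN=0$ and $J^HNF^H=F(I-\Pi)F^H$. Lemma 4(b) thus yields $\Gamma^H\Gamma=\phi_w(\Sigma^2)+o(1)$. Since $|x_i|/\lambda$ is bounded,
$$|y_i|^2/\lambda^2=\Phi_i+o(1).\tag{18}$$

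**Proof of (a):** By Step 3 and Lemma 4(a), eventually $w_0>\|C\|^2$. Then (17) gives $\|X^HY_{\rm out}\|<1$, and (18) gives $|y_i|<\lambda$. Lemma 3(i) applies.

**Proof of (b):** Suppose $w\le w_+-\varepsilon$, and take $z$ from Lemma 4(a). Since $Cz=Nz$,
$$\|X^HY_{\rm out}\|\ge|z^HC^HY_{\rm out}z|=|z^HN^HNW^{-1}z|=w_+/w+o(1)>1.$$
If instead the average score is at least $1+\varepsilon$, then (18) gives $\sum_i|y_i|^2>n\lambda^2$. In both cases Lemma 3(ii) excludes an exact solution.

**Proof of (c):** For $\gamma=0$ we have $\phi_w=t_w^{-2}$ on $[s_-,s_+]$. Step 2 gives $|T^{-1}U^Hx_i|^2/\lambda^2=\Phi_i+o(1)$, and Lemma 3(ii) applies again.

So the theorem cannot fail along any subsequence. $\square$

### E.3 Proofs of Corollaries 1 and 2

For Corollary 1, we have $h=w_+=1$. Put
$$g(v)=\frac{\rho v^2}{(1+v)^2}+(1-\rho)v^2,$$
which is increasing and satisfies $g(u)=1$. By (7), uniformly in $i$ and in $w\ge1/2$,
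$$1/\Phi_i=g\big(t_w(\alpha)/w\big)+o(1).$$
The ratio $t_w(\alpha)/w$ is continuous and decreasing in $w$.

If $t_1(\alpha)>u$, Theorem 3(a) applies with $w$ slightly above $1$. If $t_1(\alpha)<u$, Theorem 3(b) with a small $\varepsilon$ covers every $w$. By (6), $t_1(\alpha)-u$ has the sign of
$$\frac{\alpha}{u^2}+\frac1{(1+u)^2}-\frac1{1+\alpha},$$
which is the sign of $\alpha-\alpha_\rho$. For $\rho=0$ we get $u=1$ and $4\alpha_0^2+5\alpha_0-3=0$. Hence $1/\alpha_0=(5+\sqrt{73})/6$.

For Corollary 2, $\chi>0$ implies $w_+>1$. So Theorem 3(b) covers all $w\le1$. For $w>1$, we have $\ell\le1$, and $t\ge s$ gives $\phi_w(s)\ge\chi/(1+s_+)^2$. Thus every score is at least $\chi/(4(1+s_+)^2)>1$, and Theorem 3(b) applies again. $\square$
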